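\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sample Cost of Polynomial Time:\\ Stochastic Optimization When Only the Mean\\ Is Convex or Submodular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic optimization when only the expected objective is convex or submodular. The sampled functions are arbitrary apart from a moment bound on their values, and each sample may be evaluated at many points. We ask how many samples an efficient algorithm needs.

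For a Lipschitz convex mean on a convex body in $\R^d$, with noise variance $\sigma^2$, accuracy $\epsilon\le\sigma$ and scale parameters polynomial in $d$, we show that $\tilde\Theta(\sigma^2d^2/\epsilon^2)$ samples are necessary and sufficient in polynomial time. In exponential time, $\tilde O(\sigma^2d/\epsilon^2)$ suffice.

For a monotone submodular mean, a matroid of rank $k$ on $n$ elements, and real sampled values of $L^q$ norm at most $\sigma$, we obtain a full tradeoff. For fixed $q\in(1,\infty]$ and every $1\le b\le k$, a one-pass algorithm reaches $(1-1/e)\OPT-\epsilon$ in expectation from
\[
O\Big(\big[k\sigma^2/\epsilon^2+b\,(\sigma k/(b\epsilon))^{q/(q-1)}\big]\log n\Big)
\]
samples, in time polynomial in $n^b$ and $\sigma/\epsilon$. No algorithm with $n^b$ evaluations improves on this by more than a factor $O(\log n)$, provided that $k\ge10$, $\epsilon/\sigma$ is below a constant and $n\ge k^{9\log_2k}$. For constant $b$, the last condition can be weakened to $n\ge400k^4$. Polynomial time therefore costs a factor of about $k$ in samples under finite variance, and at most a logarithm for bounded samples. The lower bounds count oracle calls and use no complexity conjecture. In the convex case with more than two moments, our upper and lower bounds do not match.
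\end{abstract}

\section{Introduction}

Many problems in learning and decision making ask us to optimize an expectation
\begin{equation}\label{eq:problem}
F(x)=\E_{z\sim P}\big[\tilde F(x,z)\big]
\end{equation}
from independent draws of $z$. Mokhtari, Hassani and Karbasi (2018) gave a common treatment of two cases of this problem: minimizing a convex function and maximizing a submodular one. A distinctive feature of their work is that structure is required of $F$ alone. An individual function $\tilde F(\cdot,z)$ may have none.

Their guarantees depend on the variance of an unbiased sampled gradient. For a set function this variance can grow with the ground set. For a discontinuous loss, such as classification error, the sampled gradient may carry no information at all. Statistics needs much less. Suppose only that the sampled \emph{values} have variance $\sigma^2$. Then exhaustive search with a robust mean estimator reaches accuracy $\epsilon$ from $\tilde O(\sigma^2d/\epsilon^2)$ samples in dimension $d$, and from $\tilde O(\sigma^2k/\epsilon^2)$ samples over sets of size $k$. But the empirical objective is neither convex nor submodular, so it is unclear how to search it efficiently. Does structure in the mean let a polynomial-time algorithm work with this much data? If not, how much more does it need?

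To answer these questions we count two resources. An algorithm receives $m$ independent \emph{samples} $z_1,\dots,z_m$. It accesses them through at most $Q$ adaptively chosen \emph{evaluations}, each of which returns $\tilde F(x,z_i)$ for one pair $(x,i)$. A sample might be a user or a recorded scenario, which is costly to obtain but can be tested against many decisions. The noise may be correlated across different $x$ in any way. We assume that it has a moment of order $q>1$, and write $q'=q/(q-1)$. Our results are as follows.

\begin{enumerate}[label=(\roman*)]
\item For \emph{convex minimization} with a Lipschitz mean and $q\in(1,2]$, we give a polynomial-time algorithm that uses $\tilde O((\sigma d/\epsilon)^{q'})$ samples. Every algorithm with $Q$ evaluations needs $\Omega((\sigma d/(\epsilon\log Q))^{q'})$ samples once $d$ exceeds a constant multiple of $\log Q$. In exponential time, $\tilde O(d(\sigma/\epsilon)^{q'})$ samples suffice. Under finite variance, efficiency thus changes the dependence on the dimension from $d$ to exactly $d^2$, up to logarithms.

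\item For \emph{monotone submodular maximization} over a matroid of rank $k$, with sampled values of $L^q$ norm at most $\sigma$, we reach $(1-1/e)\OPT-\epsilon$ from $\tilde O(k\sigma^2/\epsilon^2+b(\sigma k/(b\epsilon))^{q'})$ samples in time polynomial in $n^b$ and $\sigma/\epsilon$. In particular, arbitrary bounded samples with a submodular mean can be optimized in polynomial time with $O(k\sigma^2\log n/\epsilon^2)$ samples, the number used by exhaustive search.

\item This tradeoff is \emph{optimal} up to a factor $O(\log n)$, for every $q$ and every $b\le k$, when $k\ge 10$, $\epsilon/\sigma$ is small and $n\ge k^{9\log_2k}$. For constant $b$ it suffices that $n\ge400k^4$. When $q=2$ the tradeoff reads $m\log Q=\tilde\Theta(\sigma^2k^2/\epsilon^2)$.
\end{enumerate}

We first compare these bounds with earlier work (Section~\ref{sec:related}). In Section~\ref{sec:convex} we show that annealing can reuse one data set at logarithmic cost (Lemma~\ref{lem:anneal}), which gives the convex upper bound (Theorem~\ref{thm:cvxup}). The lower bound follows (Theorem~\ref{thm:cvxlow}). In Section~\ref{sec:sub} we extend set functions to weights on blocks of elements. The gradient of this extension is small in a local norm even for an unstructured function (Lemma~\ref{lem:bessel}). This yields the submodular algorithm (Theorem~\ref{thm:subup}), which we then prove optimal (Theorem~\ref{thm:sublow}). Section~\ref{sec:conclusion} lists what remains open, and the appendices contain the proofs.

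\medskip\noindent{\bf Notation.\quad} The norm $\|\cdot\|$ is Euclidean and $\mathbb B$ is its unit ball. We set $q'=1$ when $q=\infty$. The order $q$ is fixed throughout, and implied constants and polynomial degrees may depend on it. A tilde on $O$ or $\Theta$ hides powers of logarithms of the problem parameters. Running time counts arithmetic operations, random draws and oracle calls.

\section{Related Work}\label{sec:related}

\noindent{\bf Convex minimization.\ } When unbiased sampled gradients have bounded variance, stochastic gradient methods are efficient and statistically optimal (Nemirovski and Yudin, 1983), and Mokhtari et al.\ (2018) give a projection-free alternative. With bounds on values only, the closest work concerns approximately convex functions. Building on Applegate and Kannan (1991) and Kalai and Vempala (2006), Belloni et al.\ (2015) show that annealing tolerates a uniform error of order $\epsilon/d$. Feldman, Guzm\'an and Vempala (2017) use this tolerance in the statistical query model. Singer and Vondr\'ak (2015) and Risteski and Li (2016) prove limits on the tolerance, and Jin et al.\ (2018) study the analogous question for local minima.

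To reach error $\epsilon/d$ everywhere on a net, a union bound calls for $\tilde O(\sigma^2d^3/\epsilon^2)$ samples. This is the best polynomial-time bound we know of in our setting that depends only logarithmically on the Lipschitz constant. We save a factor of $d$ by showing that uniform accuracy is unnecessary. The argument is related to max-information bounds for adaptive data analysis (Dwork et al., 2015). Our lower bound joins two known ideas: a hidden direction as in Risteski and Li (2016), and the rare events used in heavy-tailed mean estimation (Devroye et al., 2016).

\medskip\noindent{\bf Submodular maximization.\ } Mokhtari et al.\ (2018) obtained the factor $1-1/e$ for stochastic objectives over a matroid. Hassani et al.\ (2020) and Zhang et al.\ (2022) improved the dependence on accuracy to $\epsilon^{-2}$. Harvey, Liaw and Soma (2020) proved a regret bound for entropic mirror ascent that gives $O(k\log n/\epsilon^2)$ samples when \emph{every} sample is bounded, monotone and submodular. For bounded samples without this structure, bounding each gradient coordinate separately gives $k^2$ in place of $k$. Other noise models include adversarial errors (Horel and Singer, 2016), errors independent across sets (Hassidim and Singer, 2017), and bandit feedback with a submodular mean (Aggarwal, 2026).

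We use entropic updates, as Harvey et al.\ do, and the weighted gradient of Filmus and Ward (2014) and Zhang et al.\ (2022). Our additions are a variance bound that needs no submodularity and the passage to blocks. The lower bound hides an optimal set, as Horel and Singer do, and adds decoy observations to get the sharp dependence on $b$. The resulting gap between $k$ and $k^2$ resembles the one for sparse PCA (Berthet and Rigollet, 2013; Ding et al., 2019). There, hardness is conditional or holds for restricted algorithms. In the oracle model it can be proved outright.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
\textbf{Ref.}&\textbf{mean}&\textbf{samples are}&\textbf{time}&\textbf{sample count}\\\hline
Exhaustive search&convex&finite variance&exponential&$d/\epsilon^2$\\
Belloni et al.\ (2015), with a net&convex&finite variance&polynomial&$d^3/\epsilon^2$\\
This paper&convex&finite variance&polynomial&$d^2/\epsilon^2$, tight\\\hline\hline
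Mokhtari et al.\ (2018), fixed $k$&submod.&finite variance&polynomial&$n^{3/2}/\epsilon^3$\\
Zhang et al.\ (2022)&submod.&finite variance&polynomial&$nk/\epsilon^2$\\
Harvey et al.\ (2020)&submod.&bounded, submod.&polynomial&$k/\epsilon^2$\\
This paper&submod.&bounded&polynomial&$k/\epsilon^2$, tight\\
This paper&submod.&finite variance&polynomial&$k^2/\epsilon^2$, tight\\
This paper&submod.&finite variance&$\mathrm{poly}(n^b,1/\epsilon)$&$k^2/(b\epsilon^2)$, tight\\\hline
\end{tabular}
\caption{Bounds in the model of this paper, with $\sigma=1$ and logarithms omitted. Tightness holds in the ranges of Theorems~\ref{thm:cvxlow} and~\ref{thm:sublow}.}
\end{table}

\section{Stochastic Convex Minimization}\label{sec:convex}

Here we minimize \eqref{eq:problem} over a set $\C$. We denote a minimizer by $x^*$ and the minimum by $F^*$.

\begin{assumption}\label{as:body}
The convex body $\C\subset\R^d$ has a membership oracle, and $r\mathbb B\subseteq\C\subseteq R\mathbb B$.
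\end{assumption}
\begin{assumption}\label{as:convex}
The mean $F$ is convex and $G$-Lipschitz on $\C$.
\end{assumption}
\begin{assumption}\label{as:noise}
The function $\tilde F$ is jointly measurable, and $\E|\tilde F(x,z)-F(x)|^q\le\sigma^q$ for every $x\in\C$.
\end{assumption}

We take $0<\epsilon\le\min\{\sigma,GR\}$ and write $\kappa=dGR^2/(r\epsilon)$.

\subsection{Annealing with a Single Data Set}

Algorithm~\ref{alg:anneal} builds one median-of-means estimate $\hat F$ and uses it throughout. Its proposal rule does not depend on the data. A parameter $b\in[1,d]$ trades time for samples, and $b=1$ gives polynomial time. Set
\begin{equation}\label{eq:params}
\begin{gathered}
\beta=\frac{12d}{\epsilon},\qquad \delta=\frac b\beta,\qquad N=\lceil\beta GR\rceil,\qquad \eta=\frac{\epsilon}{12GR},\qquad s=\frac{\eta}{2e^4(N+1)^2},\\
h=\frac{rse^{-2b}}{4(d+\beta GR)},\qquad \Phi=\frac{e^{-6b-1}h}{32dR},\qquad K=\Big\lceil\frac{2\log(1/s)}{\Phi^2}\Big\rceil,\qquad M=e^{2b+4}N(K+1).
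\end{gathered}
\end{equation}
Since $d$, $R/r$ and $GR/\epsilon$ are at most $\kappa$, we have $M/\eta\le(\kappa e^b)^{O(1)}$. Let $J$ be the least odd integer with $J\ge8\log(M/\eta)$.

\begin{algorithm}[h]
\caption{Median-of-Means Annealing}\label{alg:anneal}
\begin{algorithmic}[1]
\STATE Draw $J$ groups of $\lceil(8\sigma/\delta)^{q'}\rceil$ samples. Let $\hat F(x)$ be the median of the group averages of $\tilde F(x,\cdot)$, computed on demand.
\STATE Draw $x\in\C$ within total variation distance $s$ of the uniform law.
\FOR{$j=1,\dots,N$, and $K$ times for each $j$,}
\STATE With probability $1/2$ do nothing. Otherwise draw $y$ uniformly from $x+h\mathbb B$. If $y\in\C$, replace $x$ by $y$ with probability $\min\{1,\exp(-(j\beta/N)(\hat F(y)-\hat F(x)))\}$.
\ENDFOR
\STATE Return $x$.
\end{algorithmic}
\end{algorithm}

Step 2 uses no samples and takes polynomial time (Lov\'asz and Simonovits, 1993).

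\subsection{Convergence Analysis}

With $b=1$ there are only logarithmically many groups, so $\hat F$ may be badly wrong at some points. The walk depends on the data and might be drawn toward those points. The next lemma is used to rule this out.

\begin{lemma}\label{lem:anneal}
Let Assumptions~\ref{as:body} and~\ref{as:convex} hold. There is a probability measure $\nu$ on $\R^d$ with the following property. Let $H$ be any measurable function with $|H-F|\le\delta$ on $\C$, and run Algorithm~\ref{alg:anneal} with $H$ in place of $\hat F$. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item the output satisfies $\E[F(x)]-F^*\le\epsilon/2+2GR\eta$;
\item for every measurable $A\subseteq\C$, the probability that $H$ is ever evaluated in $A$ is at most $\eta+M\nu(A)$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:anneal}. \end{proof}

The same measure $\nu$ serves every perturbation $H$. It is therefore enough for $\hat F$ to be accurate at most points of one distribution that is fixed before the data are drawn.

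\begin{theorem}\label{thm:cvxup}
Let Assumptions~\ref{as:body}--\ref{as:noise} hold with $q\in(1,2]$. Let $0<\epsilon\le\min\{\sigma,GR\}$ and $1\le b\le d$. Algorithm~\ref{alg:anneal} returns $x\in\C$ with $\E[F(x)]-F^*\le\epsilon$. It uses
\[
m=O\Big((b+\log\kappa)\Big(\frac{\sigma d}{b\epsilon}\Big)^{q'}\Big)
\]
samples and runs in time $m(\kappa e^b)^{O(1)}$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:cvxup}. \end{proof}

The choice $b=d$ recovers the sample count of exhaustive search. The choice $b=1$ gives polynomial time and uses about $d^{q'-1}$ times as many samples.

\subsection{Lower Bound}

We now show that this increase is unavoidable.

\begin{theorem}\label{thm:cvxlow}
Let $q\in(1,\infty)$, $\sigma,\epsilon>0$, $Q\ge1$ and $d\ge32\log(8Q+8)$. Take $\C=\mathbb B$ and $G=\epsilon\sqrt d$. Suppose that a randomized algorithm with $m$ samples and $Q$ evaluations has expected error at most $\epsilon$ on every instance satisfying Assumptions~\ref{as:convex} and~\ref{as:noise}. Then
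\[
m\ge\frac14\Big(\frac{\sigma d}{144\,\epsilon\log(8Q+8)}\Big)^{q'}.
\]
This holds even if the sampled functions are continuous and an evaluation also returns all derivatives that exist at the queried point.
\end{theorem}
\begin{proof} See Appendix~\ref{app:cvxlow}. \end{proof}

The hard instances have $\kappa=d^{3/2}$, and their means are $1$-Lipschitz when $\epsilon\le d^{-1/2}$. The two theorems combine as follows.

\begin{corollary}
Fix $q\in(1,2]$ and $A\ge2$. Consider the instances above with $\kappa\le d^A$ and $1\le\sigma/\epsilon\le d^A$, for large $d$. With $d^{O(1)}$ evaluations, $\tilde\Theta((\sigma d/\epsilon)^{q'})$ samples are necessary and sufficient. With $e^{O(d)}$ evaluations, $O(d(\sigma/\epsilon)^{q'})$ samples suffice. For fixed $\gamma\in(0,1]$, an algorithm that uses at most $(\sigma d^{1-\gamma}/\epsilon)^{q'}$ samples needs $\exp(\Omega(d^\gamma))$ evaluations.
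\end{corollary}

\section{Stochastic Discrete Submodular Maximization}\label{sec:sub}

We turn to the problem $\OPT=\max_{S\in\mathcal I}f(S)$, where $f(S)=\E[\tilde f(S,z)]$ is defined on the subsets of a ground set $V$ of size $n\ge2$.

\begin{assumption}\label{as:sub}
The mean $f$ is nonnegative, monotone and submodular. The family $\mathcal I$ is a matroid of rank $k\ge1$ with an independence oracle.
\end{assumption}
\begin{assumption}\label{as:moment}
For every $S\subseteq V$, the real random variable $\tilde f(S,z)$ has $L^q$ norm at most $\sigma$, where $q\in(1,\infty]$.
\end{assumption}

Unlike Assumption~\ref{as:noise}, this moment is not centered, so it also gives $f\le\sigma$.

\subsection{Preliminaries}

Let $\mathcal P$ be the matroid polytope. In this section $F$ denotes the multilinear extension of $f$: the expected value of a set that contains each $i$ independently with probability $x_i$. Randomized pipage rounding turns any $x\in\mathcal P$ into $S\in\mathcal I$ with $\E f(S)\ge F(x)$. It takes polynomial time and never evaluates $f$ (Calinescu et al., 2011).

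Fix an integer $1\le b\le k$ and put $L=\lceil k/b\rceil$. A \emph{block} is a nonempty independent set of size at most $b$. The family $\B$ of blocks has at most $n^b$ members. Define
\[
x(y)=\sum_{B\in\B}y_B\mathbf 1_B,\qquad
\Y=\Big\{y\in\R_+^{\B}:\ x(y)\in\mathcal P,\ \sum_By_B\le L\Big\}.
\]
The vector $y^\circ$ with all entries $1/|\B|$ lies in $\Y$. For $\omega=\epsilon/(6\sigma)$, let $\Y_\omega=(1-\omega)\Y+\omega y^\circ$.

For $y\in\R_+^\B$, let $N_B$ be independent Poisson variables with means $y_B$. Let $U(y)$ be the union of the blocks with $N_B\ge1$. Any $g:2^V\to\R$ has the extension $g^\sharp(y)=\E\,g(U(y))$. Differentiating the Poisson weights gives
\begin{equation}\label{eq:partial}
\partial_Bg^\sharp(y)=\E\big[g(U(y)\cup B)-g(U(y))\big].
\end{equation}
In this section $s$ denotes a random variable with density $e^s/(e-1)$ on $[0,1]$.

\subsection{Clipped Block Ascent}

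Algorithm~\ref{alg:block} uses one new sample per iteration and clips its values to $[-\tau,\tau]$. It then takes a multiplicative step on the block weights. Clipping creates one bias term for each block of the optimal set, so larger blocks allow a lower clipping level and a larger step. The parameters are
\[
\tau=\max\Big\{\frac{15\sigma^2}{\epsilon},\ \sigma\Big(\frac{36L\sigma}{\epsilon}\Big)^{q'-1}\Big\},\qquad
\gamma=\frac1{2\tau},\qquad
J=\Big\lceil\frac{4L\tau^2}{\sigma^2}\Big\rceil,\qquad
m=\Big\lceil\frac{24\tau k\log n}{\epsilon}\Big\rceil.
\]
Products, quotients, exponentials and logarithms of vectors are taken coordinatewise.

\begin{algorithm}[h]
\caption{Clipped Block Ascent}\label{alg:block}
\begin{algorithmic}[1]
\STATE Set $y_1=y^\circ$.
\FOR{$t=1,\dots,m$}
\STATE Draw $z_t$, and let $g_t(S)$ be $\tilde f(S,z_t)$ clipped to $[-\tau,\tau]$.
\STATE Independently for $j=1,\dots,J$, draw a copy $s_j$ of $s$ and a set $U_j\sim U(s_jy_t)$.
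\STATE Set $d_{t,B}=\frac1J\sum_j[g_t(U_j\cup B)-g_t(U_j)]$ for every $B\in\B$, and $w_t=y_te^{\gamma d_t}$.
\STATE Find $y_{t+1}\in\Y_\omega$ with $\max_{v\in\Y_\omega}\ip{\log(y_{t+1}/w_t)}{y_{t+1}-v}\le\gamma\epsilon/6$.
\ENDFOR
\STATE Choose $t\in\{1,\dots,m\}$ uniformly and round $x(y_t)$.
\end{algorithmic}
\end{algorithm}

Step 6 is an approximate entropic projection. It can be done by the conditional gradient method and needs no samples. The first lemma controls the size of the update.

\begin{lemma}\label{lem:bessel}
For every function $g:2^V\to\R$ and every $y\in\R_+^\B$,
\[
\sum_By_B\big(\partial_Bg^\sharp(y)\big)^2\le\E\big[g(U(y))^2\big].
\]
\end{lemma}
\begin{proof}
The Poisson identity $\E[N_B\varphi(N_B)]=y_B\E[\varphi(N_B+1)]$ and \eqref{eq:partial} give $\E[(N_B-y_B)g(U(y))]=y_B\,\partial_Bg^\sharp(y)$. The variables $(N_B-y_B)/\sqrt{y_B}$ with $y_B>0$ are orthonormal. The claim is Bessel's inequality for this family.
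\end{proof}

A bound on each coordinate would lose the factor $\sum_By_B$, which is as large as $k$ when $b=1$. Lemma~\ref{lem:bessel} avoids this loss and assumes nothing about $g$. It applies only after averaging over $U(y)$, which is why each sample is evaluated on many random sets. Submodularity enters only in the next lemma, and only for the mean.

\begin{lemma}\label{lem:mean}
Let Assumptions~\ref{as:sub} and~\ref{as:moment} hold, and let $0<\epsilon\le\sigma$. Partition an optimal base into $L$ blocks, let $y^*\in\Y$ be the indicator of these blocks, and put $u=(1-\omega)y^*+\omega y^\circ$. For every $y\in\Y$,
\[
F(x(y))\ \ge\ f^\sharp(y)\ \ge\ (1-1/e)\Big(\OPT-\ip{\E_s\nabla f^\sharp(sy)}{u-y}\Big)-\epsilon/6 .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:mean}. \end{proof}

\begin{theorem}\label{thm:subup}
Let Assumptions~\ref{as:sub} and~\ref{as:moment} hold. Let $0<\epsilon\le\sigma$, and let $1\le b\le k$ be an integer. Algorithm~\ref{alg:block} returns $S\in\mathcal I$ with $\E f(S)\ge(1-1/e)\OPT-\epsilon$. It uses
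\[
m=O\Big(\Big[\frac{k\sigma^2}{\epsilon^2}+b\Big(\frac{\sigma k}{b\epsilon}\Big)^{q'}\Big]\log n\Big)
\]
samples and $n^b(2k\sigma/\epsilon)^{O(1)}\log n$ evaluations. Its running time is polynomial in $n^b$ and $\sigma/\epsilon$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:subup}. \end{proof}

For bounded samples the first term dominates already at $b=1$. For finite variance the second term dominates for every $b$.

\subsection{Lower Bound}

Both terms in Theorem~\ref{thm:subup} are necessary, even for a cardinality constraint.

\begin{theorem}\label{thm:sublow}
For every $q\in(1,\infty]$ there is $c_q>0$ with the following property. Let $k\ge10$, let $1\le b\le k$ be an integer, and let $0<\epsilon\le c_q\sigma$. Take $\mathcal I=\{S:|S|\le k\}$. Suppose that a randomized algorithm with $m$ samples and $n^b$ evaluations achieves $\E f(S)\ge(1-1/e)\OPT-\epsilon$ on every instance satisfying Assumptions~\ref{as:sub} and~\ref{as:moment}. Then:
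\begin{enumerate}[label=(\alph*),nosep]
\item $m\ge c_q\,k\sigma^2/\epsilon^2$ if $n\ge8k$;
\item $m\ge c_q\,(\sigma k/(b\epsilon))^{q'}$ if $n\ge400k^4$;
\item $m\ge c_q\,b\,(\sigma k/(b\epsilon))^{q'}$ if $n\ge k^{9\log_2k}$.
\end{enumerate}
Part (a) holds with no limit on evaluations and uses samples of both signs. For finite $q$, parts (b) and (c) hold even if all sampled values are nonnegative.
\end{theorem}
\begin{proof} See Appendix~\ref{app:sublow}. \end{proof}

If $\sigma/\epsilon\le n$, Algorithm~\ref{alg:block} makes $n^{b+O(1)}$ evaluations. This gives the following summary.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:sublow}(c), and with $\sigma/\epsilon\le n$, the number of samples that is necessary and sufficient with $n^{\Theta(b)}$ evaluations is
\[
\tilde\Theta\Big(\frac{k\sigma^2}{\epsilon^2}+b\Big(\frac{\sigma k}{b\epsilon}\Big)^{q'}\Big).
\]
At fixed small $\epsilon/\sigma$, polynomial time needs $\tilde\Theta(k^{q/(q-1)})$ samples, while unlimited time needs $\tilde\Theta(k)$.
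\end{corollary}

\section{Conclusion}\label{sec:conclusion}

When only the mean is structured, the amount of data required depends on the computation allowed. Under finite variance, polynomial time raises the dependence on the dimension or the rank from linear to quadratic. For submodular objectives we determined how this cost falls with more time or lighter tails. It disappears, up to a logarithm, for bounded samples.

Two convex questions remain open. For $q>2$, including bounded noise, our polynomial-time upper bound is still $\tilde O(\sigma^2d^2/\epsilon^2)$, and Theorem~\ref{thm:cvxlow} does not match it. For superpolynomial $Q$, the two convex bounds differ by a factor of about $\log Q$.

\appendix

\section{Proof of Lemma~\ref{lem:anneal}}\label{app:anneal}

We use two results of Lov\'asz and Simonovits (1993).

\emph{Isoperimetry.} Let $\mu$ have a log-concave density on a convex body of diameter at most $D$. If $A_1,A_2,A_3$ is a measurable partition of the body and $\operatorname{dist}(A_1,A_2)\ge t$, then $\mu(A_3)\ge(2t/D)\min\{\mu(A_1),\mu(A_2)\}$.

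\emph{Mixing.} Let $T$ be a lazy reversible kernel with an atomless stationary law $\pi$. Suppose that $\int_ST(x,S^c)\,d\pi\ge\Phi\pi(S)$ whenever $s<\pi(S)\le1/2$. If the initial law is at most $W\pi$, then after $K$ steps its total variation distance from $\pi$ is at most $Ws+W(1-\Phi^2/2)^K$.

Let $\beta_j=j\beta/N$. Let $\pi_j$ and $\mu_j$ be the laws on $\C$ with densities proportional to $e^{-\beta_jH}$ and $e^{-\beta_jF}$. We have $\beta_j\delta\le b$ and $\beta_j-\beta_{j-1}\le1/(GR)$. The oscillation of $H$ is at most $2GR+2\delta\le4GR$. Hence
\begin{equation}\label{eq:compare}
e^{-2b}\mu_j\le\pi_j\le e^{2b}\mu_j,\qquad \pi_{j-1}\le e^4\pi_j .
\end{equation}

\emph{One stage.} Fix $j\ge1$. The kernel $T$ of stage $j$ is lazy and reversible for $\pi_j$. Put $\theta=h/r$ and $\C_0=(1-\theta)\C$. Then $x+h\mathbb B\subseteq\C$ for every $x\in\C_0$. The substitution $x\mapsto(1-\theta)x$ gives
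\[
\mu_j(\C_0)\ge(1-\theta)^de^{-\theta\beta GR}\ge1-\theta(d+\beta GR).
\]
By \eqref{eq:params} and \eqref{eq:compare}, $\pi_j(\C\setminus\C_0)\le s/4$.

Since $\beta Gh\le1$, every proposal in $\C$ is accepted with probability at least $e^{-2b-1}$. Let $x,y\in\C_0$ with $\|x-y\|\le h/d$. Their proposal balls share a ball of radius $h(1-1/(2d))$, which has at least half their volume. So for every measurable $S$,
\begin{equation}\label{eq:overlap}
T(x,S^c)+T(y,S)\ge\alpha:=e^{-2b-1}/4 .
\end{equation}

Let $p=\pi_j(S)\in(s,1/2]$. By reversibility, the flow $\int_ST(x,S^c)\,d\pi_j$ equals $\int_{S^c}T(x,S)\,d\pi_j$. Define
\[
A_1=\{x\in S\cap\C_0:T(x,S^c)<\alpha/2\},\qquad A_2=\{x\in S^c\cap\C_0:T(x,S)<\alpha/2\}.
\]
If $\pi_j(A_1)<p/2$, then $(S\cap\C_0)\setminus A_1$ has mass at least $p/4$, and the flow is at least $\alpha p/8\ge\Phi p$. The same holds if $\pi_j(A_2)<p/2$. Otherwise, let $A_3=\C_0\setminus(A_1\cup A_2)$. By \eqref{eq:overlap}, $\operatorname{dist}(A_1,A_2)\ge h/d$. Isoperimetry for $\mu_j$ on $\C_0$ and \eqref{eq:compare} give $\pi_j(A_3)\ge e^{-4b}hp/(2dR)$. The flow is then at least $(\alpha/4)\pi_j(A_3)\ge\Phi p$.

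The mixing bound with $W=e^4$ now shows that stage $j$, started from $\pi_{j-1}$, ends within $\eta_0=2e^4s=\eta/(N+1)^2$ of $\pi_j$. By induction, the actual law after stage $j$ is within $(j+1)\eta_0$ of $\pi_j$.

\emph{Part (a).} Let $Z(t)=\int_\C e^{-t(F-F^*)}$. Restricting the integral to $(\C+x^*)/2$ and using convexity gives $Z(\beta)\ge2^{-d}Z(\beta/2)$. Hence $\int e^{\beta(F-F^*)/2}\,d\pi_N\le e^{2b}2^d$. By Jensen's inequality,
\[
\int(F-F^*)\,d\pi_N\le\frac{2(2b+d\log2)}{\beta}\le\frac{6d}\beta=\frac\epsilon2 .
\]
The law of the output is within $\eta$ of $\pi_N$, and $0\le F-F^*\le2GR$. This proves (a).

\emph{Part (b).} Let $\mu_j'$ be the convolution of $\mu_j$ with the uniform law on $h\mathbb B$. The measure
\[
\nu=\frac1{N(K+1)}\sum_{j=1}^N(\mu_j+K\mu_j')
\]
does not depend on $H$. Stage $j$ evaluates $H$ only at its starting point and at proposals. Suppose that it starts from $\pi_{j-1}$. By stationarity and \eqref{eq:compare}, each iterate has law at most $e^4\pi_j\le e^{2b+4}\mu_j$. Each proposal therefore has law at most $e^{2b+4}\mu_j'$. The stage evaluates $H$ in $A$ with probability at most $e^{2b+4}(\mu_j(A)+K\mu_j'(A))$. The actual starting law adds at most $j\eta_0$ to this probability. Summing over $j$ proves (b). \qed

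\section{Proof of Theorem~\ref{thm:cvxup}}\label{app:cvxup}

For independent centered variables and $q\in[1,2]$, the inequality of von Bahr and Esseen (1965) states that $\E|\sum_iX_i|^q\le2\sum_i\E|X_i|^q$. Fix $x$ and let $m_0=\lceil(8\sigma/\delta)^{q'}\rceil$. By Markov's inequality, a group average differs from $F(x)$ by more than $\delta$ with probability at most $2(\sigma/\delta)^qm_0^{1-q}\le1/4$. Hoeffding's inequality then gives
\[
\Prob\big(|\hat F(x)-F(x)|>\delta\big)\le e^{-J/8}\le\eta/M .
\]
Let $A=\{x\in\C:|\hat F(x)-F(x)|>\delta\}$. The measure $\nu$ of Lemma~\ref{lem:anneal} does not depend on the samples, so Fubini's theorem gives $\E\,\nu(A)\le\eta/M$.

Condition on the samples. Define $H=\hat F$ outside $A$ and $H=F$ on $A$, so that $|H-F|\le\delta$. Run the algorithm on $\hat F$ and on $H$ with the same random choices. The two runs agree unless the run on $H$ evaluates a point of $A$. By Lemma~\ref{lem:anneal}(b), averaged over the samples, this has probability at most $2\eta$. With part (a) of that lemma,
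\[
\E[F(x)]-F^*\le\epsilon/2+2GR\eta+4GR\eta=\epsilon .
\]
The algorithm uses $m=Jm_0$ samples, where $J=O(b+\log\kappa)$ and $\sigma/\delta=12\sigma d/(b\epsilon)\ge1$. It computes $\hat F$ at no more than $N(K+1)\le(\kappa e^b)^{O(1)}$ points. \qed

\section{Proof of Theorem~\ref{thm:cvxlow}}\label{app:cvxlow}

Put $\Lambda=3\epsilon$ and $\rho^2=8\log(8Q+8)/d\le1/4$. For a unit vector $u$, define
\[
w_u(x)=\max\{\ip vx:\|v\|\le1,\ \ip vu\le\rho\},
\]
\[
F_u(x)=\Lambda\max\{-\ip ux,\ w_u(x)/\rho-2\},\qquad F_0(x)=\Lambda\max\{0,\ \|x\|/\rho-2\}.
\]
The function $F_u$ is convex, with Lipschitz constant $\Lambda/\rho\le\epsilon\sqrt d$. Since $w_u(u)=\rho$, we have $F_u(u)=-\Lambda$.

Consider the relatively open sets $W_t=\{x\in\mathbb B:|\ip ux|<t\|x\|\text{ or }\|x\|<t^2\}$. We claim that
\begin{equation}\label{eq:close}
|F_u-F_0|\le\delta_0:=3\Lambda\rho^2\quad\text{on }W_\rho .
\end{equation}
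If $\|x\|<\rho^2$, then $F_0(x)=0$ and $F_u(x)=-\Lambda\ip ux$, so the claim holds. If $|\ip ux|<\rho\|x\|$, then $w_u(x)=\|x\|$. In this case the two functions agree when $\|x\|\ge3\rho$, and otherwise differ by at most $\Lambda|\ip ux|\le\delta_0$.

The closure of $W_{\rho/2}$ lies in $W_\rho$. Choose a continuous $\chi:\mathbb B\to[0,1]$ that equals $1$ on $W_{\rho/2}$ and $0$ outside $W_\rho$. Let $z$ be Bernoulli with mean $p=\min\{1,(2\delta_0/\sigma)^{q'}\}$, and set
\[
\tilde F(x,z)=F_u(x)+(z/p-1)\,\chi(x)\,\big(F_u(x)-F_0(x)\big).
\]
This function has mean $F_u$. If $p=1$ there is no noise. Otherwise, by \eqref{eq:close}, the centered $q$-th moment is at most $2\delta_0^qp^{1-q}\le\sigma^q$. When $z=0$, the sampled function equals $F_0$ on $W_{\rho/2}$.

Suppose that $m\le1/(4p)$. Then all samples are zero with probability at least $3/4$. Draw $u$ uniformly from the sphere, and simulate the algorithm by answering every evaluation from $F_0$. The simulated queries and output are independent of $u$. The cap bound $\Prob(|\ip ux|\ge t\|x\|)\le2e^{-dt^2/2}$, for $x\ne0$, shows that these $Q+1$ points all lie in $W_{\rho/2}$ with probability at least $3/4$.

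With probability at least $1/2$ both events occur. The real run then equals the simulation, including any derivatives returned, and its output satisfies $F_u(x)\ge-\Lambda\rho/2\ge-\Lambda/4$. The expected error, averaged over $u$, is at least $3\Lambda/8>\epsilon$. This is a contradiction, so $m>1/(4p)$. Substituting $2\delta_0=144\,\epsilon\log(8Q+8)/d$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

Let $y'$ be supported on singleton blocks, with $y'_{\{i\}}=x_i(y)$. At every point of the segment from $y$ to $y'$, the derivative of $f^\sharp$ in the direction $y'-y$ is
\[
\sum_By_B\Big(\sum_{i\in B}\partial_{\{i\}}f^\sharp-\partial_Bf^\sharp\Big).
\]
This is nonnegative by \eqref{eq:partial} and submodularity, so $f^\sharp(y)\le f^\sharp(y')$. The set $U(y')$ contains each $i$ independently with probability $1-e^{-x_i(y)}\le x_i(y)$. Monotonicity gives $f^\sharp(y')\le F(x(y))$, which proves the first inequality.

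For the second, let $O$ be the optimal base and put $\varphi(s)=f^\sharp(sy)$. By \eqref{eq:partial}, submodularity and monotonicity,
\[
\ip{\nabla f^\sharp(sy)}{y^*}\ge\E f(U(sy)\cup O)-\varphi(s)\ge\OPT-\varphi(s).
\]
The gradient is nonnegative and $\OPT-\varphi(s)\le\sigma$. Hence
\[
\ip{\nabla f^\sharp(sy)}{u-y}\ge\OPT-\omega\sigma-\varphi(s)-\varphi'(s).
\]
Multiply by $e^{s-1}$ and integrate over $[0,1]$. We have $\int_0^1e^{s-1}(\varphi+\varphi')\,ds=\varphi(1)-\varphi(0)/e\le f^\sharp(y)$. Therefore
\[
(1-1/e)\ip{\E_s\nabla f^\sharp(sy)}{u-y}\ge(1-1/e)\OPT-\omega\sigma-f^\sharp(y).
\]
Since $\omega\sigma=\epsilon/6$, this is the claim. \qed

\section{Proof of Theorem~\ref{thm:subup}}\label{app:subup}

\emph{The update.} Let $D(v\|y)=\sum_B[v_B\log(v_B/y_B)-v_B+y_B]$, and take $u\in\Y_\omega$ from Lemma~\ref{lem:mean}. Its entries are at most $1$ and its total mass lies in $[1,L]$. So $D(u\|y^\circ)\le L\log|\B|\le2k\log n$. By Step 6,
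\[
D(u\|w_t)-D(u\|y_{t+1})=D(y_{t+1}\|w_t)+\ip{\log(y_{t+1}/w_t)}{u-y_{t+1}}\ge-\gamma\epsilon/6 .
\]
Also $|\gamma d_{t,B}|\le1$, and $e^a\le1+a+a^2$ for $|a|\le1$. Hence
\[
D(u\|w_t)-D(u\|y_t)\le-\gamma\ip{d_t}{u-y_t}+\gamma^2\sum_By_{t,B}d_{t,B}^2 .
\]
Sum over $t$ and use $2k\log n/(\gamma m)\le\epsilon/6$ to obtain
\begin{equation}\label{eq:regret}
\frac1m\sum_t\ip{d_t}{u-y_t}\le\frac\epsilon3+\frac\gamma m\sum_t\sum_By_{t,B}d_{t,B}^2 .
\end{equation}

\emph{Clipping.} Let $\Delta=\sigma^q\tau^{1-q}$ for finite $q$, and $\Delta=0$ for $q=\infty$. The choice of $\tau$ gives $\Delta\le\epsilon/(36L)$. For every fixed $S$,
\begin{equation}\label{eq:clip}
|\E g_t(S)-f(S)|\le\Delta,\qquad \E g_t(S)^2\le\sigma^2+\tau\Delta .
\end{equation}
The first bound holds because clipping changes a number $a$ by at most $|a|^q\tau^{1-q}$, and has no effect when $q=\infty$. For the second, $\E g_t(S)^2$ is at most $\sigma^2$ if $q\ge2$, and at most $\tau^{2-q}\sigma^q=\tau\Delta$ if $q<2$.

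Condition on $y_t$, which is independent of $z_t$. By \eqref{eq:partial} and \eqref{eq:clip}, each coordinate of $\E d_t$ is within $2\Delta$ of the same coordinate of $\E_s\nabla f^\sharp(sy_t)$. Since $\|u-y_t\|_1\le2L$,
\begin{equation}\label{eq:bias}
\ip{\E_s\nabla f^\sharp(sy_t)}{u-y_t}\le\E\ip{d_t}{u-y_t}+4L\Delta .
\end{equation}

\emph{The second moment.} Keep $y_t$ fixed. For vector functions $\psi$ of $z_t$, use the norm $(\E\sum_By_{t,B}\psi_B^2)^{1/2}$. Apply Lemma~\ref{lem:bessel} at $sy_t$ and then \eqref{eq:clip}. This shows that $\nabla g_t^\sharp(sy_t)$ has norm at most $\sqrt{(\sigma^2+\tau\Delta)/s}$. The density of $s$ is increasing, so $\E s^{-1/2}\le\int_0^1s^{-1/2}ds=2$. By Minkowski's inequality, $\E[d_t\mid z_t]=\E_s\nabla g_t^\sharp(sy_t)$ has squared norm at most $4(\sigma^2+\tau\Delta)$. Given $z_t$, each $d_{t,B}$ has variance at most $4\tau^2/J\le\sigma^2/L$. Therefore
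\begin{equation}\label{eq:second}
\gamma\,\E\sum_By_{t,B}d_{t,B}^2\le\frac{5\sigma^2+4\tau\Delta}{2\tau}\le\frac\epsilon6+2\Delta .
\end{equation}

Combining \eqref{eq:regret}, \eqref{eq:bias} and \eqref{eq:second} gives
\[
\frac1m\sum_t\E\ip{\E_s\nabla f^\sharp(sy_t)}{u-y_t}\le\frac\epsilon2+6L\Delta\le\frac{2\epsilon}3 .
\]
Lemma~\ref{lem:mean} and rounding now give the approximation guarantee.

\emph{Cost.} The sample bound follows from the definitions of $m$ and $\tau$ and from $L\le2k/b$. There are $mJ(|\B|+1)$ evaluations. Step 6 asks for a point at which the Frank--Wolfe gap of $D(\cdot\|w_t)$ over $\Y_\omega$ is at most $\zeta=\gamma\epsilon/6$. For a convex function with Hessian at most $\lambda I$ on a set of diameter $D_0$, the conditional gradient method finds such a point with $O(1+\lambda D_0^2/\zeta)$ approximate linear optimizations (Jaggi, 2013). Here $\lambda\le|\B|/\omega$ and $D_0\le2L$. Matroid polytopes have polynomial-time separation oracles, so each linear program over $\Y$ takes time polynomial in $n^b$ (Gr\"otschel, Lov\'asz and Schrijver, 1988). \qed

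\section{Proof of Theorem~\ref{thm:sublow}}\label{app:sublow}

\emph{Part (a).} Take $k$ disjoint groups of $8$ elements, and let $O$ contain one uniform element of each. Put $\theta=30\epsilon/\sigma\le1$. A sample is a pair $(i,\varsigma)$, where $i$ is uniform among these $8k$ elements and $\varsigma\in\{\pm1\}$ has conditional mean $\theta\mathbf 1[i\in O]$. Let $\tilde f(S,(i,\varsigma))=\sigma\varsigma\mathbf 1[i\in S]$. Then $|\tilde f|\le\sigma$, $f(S)=\sigma\theta|S\cap O|/(8k)$ and $\OPT=\sigma\theta/8$.

Compare this with the experiment in which all signs are fair. The relative entropy from that experiment is at most $m\theta^2/8$. With fair signs the output $S$ is independent of $O$, so $\E e^{|S\cap O|}\le e^{(e-1)k/8}$. The variational inequality $\E_PX\le\mathrm{KL}(P\|P')+\log\E_{P'}e^X$ then gives, in the real experiment,
\[
\E|S\cap O|\le m\theta^2/8+(e-1)k/8 .
\]
If $m\le k/\theta^2$, then $(1-1/e)\OPT-\E f(S)\ge(1-1/e-e/8)\sigma\theta/8>\epsilon$. This proves (a). For $q=\infty$ it also implies (b) and (c), so from now on let $q<\infty$.

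\medskip\emph{The mean for parts (b) and (c).} Take $k$ disjoint groups of size $n_0=\lfloor n/k\rfloor\ge n/(2k)$. Let $O=\{o_1,\dots,o_k\}$, where the $o_j$ are independent and $o_j$ is uniform in group $j$. Put $\Lambda=3\epsilon\le\sigma/2$, and define
\[
a(S)=\max\Big\{0,1-\frac{|S|}{10k}\Big\},\qquad f_O(S)=\Lambda\Big[1-a(S)\Big(1-\frac{|S\cap O|}k\Big)\Big].
\]
Write $a'(S)=1-|S\cap O|/k$. For $i\notin S$, the marginal value of $i$, divided by $\Lambda$, is
\[
\big(a(S)-a(S+i)\big)\,a'(S)+a(S+i)\,\big(a'(S)-a'(S+i)\big).
\]
All four factors are nonnegative and nonincreasing in $S$. So $f_O$ is monotone and submodular. Also $0\le f_O\le\Lambda$ and $\OPT=f_O(O)=\Lambda$.

Call $S$ \emph{exposing} if $|S|<10k$ and $|S\cap O|>4b$. On exposing sets let $\tilde f(S,z)=f_O(S)$. On all other sets let
\begin{equation}\label{eq:hidden}
\tilde f(S,z)=\Lambda\big[1-a(S)+a(S)\,\xi(S,z)/k\big],
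\end{equation}
where $\xi$, chosen below, satisfies $\E\xi(S,z)=|S\cap O|$. Then $\tilde f$ has mean $f_O$. Its value is random only when $|S|<10k$ and $|S\cap O|\le4b$, so moments need to be checked only for such sets.

In each part we define a simulated run and an event $\mathcal E$ with $\Prob(\mathcal E)\ge19/20$. On $\mathcal E$, the real and simulated runs agree until an exposing set is queried. We show that each query or output $S$ of the simulated run satisfies
\begin{equation}\label{eq:hit}
\Prob\big(\mathcal E,\ |S|<10k,\ |S\cap O|\ge t\big)\le n^{-t/2}\qquad(t=1,2,\dots).
\end{equation}
This is enough to finish. Outside an event of probability $1/20+n^bn^{-2b}+n^{-1/2}\le3/20$, the runs agree and the output misses $O$. Its value is then at most $\Lambda/10$. Hence $\E f_O(S)\le\Lambda/4<(1-1/e)\Lambda-\epsilon$, and the algorithm fails for some $O$.

\medskip\emph{Part (b).} Let $z$ be Bernoulli with mean $p=(8b\Lambda/(\sigma k))^{q'}$, which is at most $1$ for small $c_q$. Set $\xi(S,z)=z|S\cap O|/p$. Then $\tilde f\ge0$, and its $L^q$ norm is at most $\Lambda+(4b\Lambda/k)p^{-1/q'}\le\sigma$.

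Suppose that $m\le1/(20p)$. Let $\mathcal E$ be the event that all samples are zero, and simulate by using \eqref{eq:hidden} with $\xi=0$. The simulated run is independent of $O$. A union bound over the $t$-element subsets of $S$ bounds the probability in \eqref{eq:hit} by $(10k/n_0)^t\le(20k^2/n)^t\le n^{-t/2}$. Therefore $m>1/(20p)$.

\medskip\emph{Part (c).} Now each element of $O$ has its own rare event, and the other elements act as decoys. Put
\[
A_q=\sum_{j\ge1}\frac{j^q}{j!},\qquad \mu=\Big(\frac{28A_q^{1/q}\,b\Lambda}{\sigma k}\Big)^{q'},\qquad\lambda=\frac{\mu}{14b}.
\]
For small $c_q$ we have $\mu\le1$. A sample is a vector of independent Poisson variables $z_i$, $i\in V$, with means $\lambda/k+\lambda\mathbf 1[i\in O]$. Write $z(S)=\sum_{i\in S}z_i$ and set
\[
\xi(S,z)=z(S)/\lambda-|S|/k .
\]
This has the required mean. Let $|S|<10k$ and $|S\cap O|\le4b$. Since $1-a(S)=|S|/(10k)\ge|S|/k^2$, we have $0\le\tilde f(S,z)\le\Lambda+\Lambda z(S)/(\lambda k)$. The variable $z(S)$ is Poisson with mean at most $\lambda(10+4b)\le\mu\le1$, so $\E z(S)^q\le A_q\mu$. The $L^q$ norm of $\tilde f(S,z)$ is thus at most
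\[
\Lambda+(14b\Lambda/k)A_q^{1/q}\mu^{-1/q'}\le\sigma .
\]

Suppose that $m\le1/\lambda$. Simulate by using \eqref{eq:hidden} for every set. The simulated run depends only on the samples and on the algorithm's own randomness. Let $Z_i$ be the sum of coordinate $i$ over the $m$ samples. Put $\ell=\log_2(80k)$, and let $\mathcal E$ be the event that $Z_i\le\ell$ for all $i\in O$. For $i\in O$ we have $\E2^{Z_i}=e^{m\lambda(1+1/k)}<4$. Hence $\Prob(\mathcal E^c)\le4k2^{-\ell}=1/20$.

Fix a set $I$ of $t$ groups. Let $\Prob_I$ be the law obtained by giving the elements $o_j$, $j\in I$, the decoy mean $\lambda/k$. Under $\Prob_I$ these elements are independent of the samples, and therefore of $S$. On $\mathcal E$,
\[
\frac{d\Prob}{d\Prob_I}=\prod_{j\in I}e^{-m\lambda}(1+k)^{Z_{o_j}}\le(1+k)^{\ell t}.
\]
It follows that
\[
\Prob\big(\mathcal E,\ |S|<10k,\ o_j\in S\text{ for all }j\in I\big)\le\big((1+k)^\ell\,10k/n_0\big)^t .
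\]
There are at most $k^t$ choices of $I$, so the probability in \eqref{eq:hit} is at most $(20k^3(1+k)^\ell/n)^t$. For $k\ge10$ we have $400k^6(1+k)^{2\ell}\le k^{9\log_2k}\le n$, which proves \eqref{eq:hit}. Therefore $m>1/\lambda=14b/\mu$, and (c) follows. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item V. Aggarwal. Adversarial resilience of Poisson-process submodular maximization over matroids, and full-bandit learning. arXiv:2608.12134, 2026.
\item D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. STOC, 1991.
\item A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. COLT, 2015.
\item Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
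\item G. Calinescu, C. Chekuri, M. P\'al and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.
\item L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 2016.
\item Y. Ding, D. Kunisky, A. Wein and A. Bandeira. Subexponential-time algorithms for sparse PCA. arXiv:1907.11635, 2019.
\item C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
\item V. Feldman, C. Guzm\'an and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.
\item Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.}, 2014.
\item M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
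\item N. Harvey, C. Liaw and T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. NeurIPS, 2020.
\item H. Hassani, A. Karbasi, A. Mokhtari and Z. Shen. Stochastic conditional gradient++: (Non)convex minimization and continuous submodular maximization. \emph{SIAM J. Optim.}, 2020.
\item A. Hassidim and Y. Singer. Submodular optimization under noise. COLT, 2017.
\item T. Horel and Y. Singer. Maximization of approximately submodular functions. NeurIPS, 2016.
\item M. Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. ICML, 2013.
\item C. Jin, L. Liu, R. Ge and M. Jordan. On the local minima of the empirical risk. NeurIPS, 2018.
\item A. Kalai and S. Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.}, 2006.
\item L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 1993.
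\item A. Mokhtari, H. Hassani and A. Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. arXiv:1804.09554, 2018; \emph{J. Mach. Learn. Res.}, 2020.
\item A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\item A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
\item Y. Singer and J. Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.
\item B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 1965.
\item Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. ICML, 2022.
\end{list}

\end{document}
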